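# On the Uniqueness of the Neighbor-Joining Selection Rule: Reinforcement in Place of Linearity, and the Role of Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Bryant proved that the selection criterion of Neighbor-Joining (NJ) is essentially the only one that is linear, permutation equivariant and consistent. We replace linearity by reinforcement, a weaker condition on which pairs are selected when two data sets are pooled. No numerical criterion is assumed. On n ≥ 4 taxa, a consistent, equivariant, reinforcing rule can select only pairs that NJ selects. We then drop equivariance. For n ≥ 10 we determine all consistent, reinforcing, closed rules that treat no five taxa as an outgroup. They form an explicit family of weighted versions of NJ. For n ≥ 26 we determine exactly which groups of symmetries force a consistent, reinforcing, closed rule to be NJ.

## 1 Introduction

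Neighbor-Joining (Saitou and Nei, 1987) builds a phylogenetic tree from a matrix of distances. At each step it selects two taxa, merges them, and reduces the matrix. In the formulation of Studier and Keppler (1988), the selected pair minimizes

$$Q_\delta(x,y)=\delta(x,y)-\frac1{n-2}\sum_z\delta(x,z)-\frac1{n-2}\sum_z\delta(y,z),\tag{1}$$

where $\delta$ is the input distance and $n$ is the number of taxa.

Could another formula serve equally well? Charleston et al. (1993) showed that no other coefficient can replace $1/(n-2)$ without losing consistency. Bryant (2005) showed that every criterion that is linear in $\delta$, permutation equivariant and consistent orders the pairs as $Q$ does. He also pointed out that linearity is a restrictive assumption.

Later work has explained $Q$ in other ways. Gascuel and Steel (2006) describe NJ as a greedy method for balanced minimum evolution. Mihaescu et al. (2009) analyze it through quartets, and Eickmeyer et al. (2008) study the cones into which it divides the space of inputs. Weller (2023), extending a line of thought in Mirkin (1996), Gascuel (1997) and Bryant (2005), shows that on tree-like data NJ selects the neighbors whose common vertex has the largest total distance to the leaves. To our knowledge, Bryant's theorem is still the strongest uniqueness result.

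In this paper we study *selection rules*, which simply assign a set of selected pairs to each input. Our basic assumptions are:

- the rule is *consistent*: on tree-like data it selects only neighboring taxa;
- the rule is *reinforcing*: if two data sets have selected pairs in common, then these are exactly the pairs selected for any weighted average of the two.

The second assumption says that pooling two genes which agree on a choice does not overturn that choice. Every linear criterion gives a reinforcing rule. The axiom comes from voting theory, where Smith (1973) and Young (1975) used it to characterize scoring rules (see also Myerson, 1995; Pivato, 2013; Skowron et al., 2016).

We prove three results about such rules.

- If the rule is permutation equivariant and $n\ge4$, then every pair it selects minimizes $Q$ (Theorem 2). Bryant's theorem follows from the proof.
- Assume no symmetry, but suppose that $n\ge10$, that selections persist under limits, and that no five taxa act as an outgroup. Then the rule minimizes a weighted version of $Q$. The weights are unique, and we determine exactly which weights occur (Theorems 1 and 3).
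- Suppose that $n\ge26$ and that selections persist under limits. Equivariance under a group $G$ forces agreement with NJ on tree-like data exactly when $G$ is transitive. It forces agreement on all data exactly when $G$ can exchange any two taxa while fixing any third (Theorem 4).

The last two results appear to be new even for linear criteria.

Section 2 fixes notation, introduces the weighted criteria and decides which of them are consistent. Section 3 states the axioms and proves the three results. Section 4 discusses rules that violate the axioms.

## 2 Definitions and notation

### 2.1 X-trees and dissimilarities

Let $X$ be a set of $n\ge4$ taxa. A *pair* is a two-element subset of $X$, and we write $xy$ for $\{x,y\}$. The set of pairs in $A\subseteq X$ is $\binom A2$. A *dissimilarity map* is a real function on pairs, with the convention $\delta(x,x)=0$. These maps form a vector space $V$.

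Our trees have leaf set $X$, no vertices of degree two, and positive edge weights. The path lengths between leaves form an *additive distance*. Two taxa are *neighbors* if they are adjacent to the same vertex. In a binary tree a pair of neighbors is called a *cherry*, and distinct cherries are disjoint. A *caterpillar* is a binary tree with exactly two cherries. Any two disjoint pairs are the cherries of some caterpillar.

For $A\subseteq X$, let $s_A(x,y)$ be 1 if exactly one of $x,y$ lies in $A$, and 0 otherwise. Each edge $e$ of a tree divides $X$ into two *sides*. If $A_e$ is either side and $w_e$ is the weight, the additive distance is $\sum_e w_es_{A_e}$.

Write $s_x=s_{\{x\}}$. A *star* is a nonnegative combination of the $s_x$. Let $L$ be the linear span of the stars, and let $\equiv$ denote congruence modulo $L$. If $e_P$ is the indicator of the pair $P$, then $s_A=\sum_{x\in A}s_x-2\sum_{P\subseteq A}e_P$. Hence the maps $s_A$ span $V$, and

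$$s_P\equiv-2e_P,\qquad s_A\equiv\sum_{P\in\binom A2}s_P,\qquad \sum_{y\ne x}s_{xy}\equiv0.\tag{2}$$

### 2.2 Selection rules and weighted criteria

A *selection rule* $R$ assigns a nonempty set $R(\delta)$ of pairs to each $\delta\in V$. The *cell* of a pair $P$ is $C_P=\{\delta:P\in R(\delta)\}$. The rule $R^{NJ}$ selects all minimizers of (1).

A *weighting* $(p,c)$ consists of real numbers $p_x$ for $x\in X$ and $c^{xy}_z$ for distinct $x,y,z\in X$, such that

$$\sum_xp_x=1,\qquad c^{yx}_z=-c^{xy}_z,\qquad \sum_{z\neq x,y}c^{xy}_z=p_x-p_y.$$

The corresponding **weighted criterion** is

$$Q^{p,c}_\delta(x,y)=(1-2p_x-2p_y)\,\delta(x,y)-\sum_{z\ne x,y}\Big[(p_z+c^{xy}_z)\,\delta(x,z)+(p_z-c^{xy}_z)\,\delta(y,z)\Big].\tag{3}$$

The rule $R^{p,c}$ selects its minimizers. The *uniform* weighting, $p_x=1/n$ and $c=0$, gives $\frac{n-2}nQ$ and hence $R^{NJ}$.

Put $p(A)=\sum_{x\in A}p_x$ and

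$$\mu(A)=1-2p(A),\qquad \gamma_{xy}(A)=2p_x-1-2\sum_{z\in A\setminus\{x\}}c^{xy}_z\quad(x\in A,\ y\notin A).$$

Note that $\mu(X\setminus A)=-\mu(A)$. Substitution in (3) gives

$$Q^{p,c}_{s_A}(x,y)=\begin{cases}-1-\mu(A)&\text{if }x,y\in A,\\-1-\gamma_{xy}(A)&\text{if }x\in A,\ y\notin A.\end{cases}\tag{4}$$

In particular, every pair has value $-2p_z$ at $s_z$. It also follows that if $x,y$ are neighbors at a vertex $v$ of a tree with distance $d$, then

$$Q^{p,c}_d(x,y)=-2\sum_zp_z\,d(v,z).\tag{5}$$

The sum is a weighted form of the leaf status of Weller (2023).

### 2.3 Consistency of the weighted criteria

A rule is *consistent* if, on every additive distance, it selects only neighbors.

Call $A$ *nontrivial* if $2\le|A|\le n-2$, and *heavy* if it is nontrivial and $\mu(A)<0$. An *$(x,y)$-set* is a nontrivial set containing $x$ but not $y$.

**Theorem 1** *The rule $R^{p,c}$ is consistent if and only if the following hold for all distinct $x,y\in X$.*

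*(C1) Any two disjoint heavy sets together contain exactly $n-1$ taxa.*

*(C2) $\gamma_{xy}(A)<|\mu(A)|$ for every $(x,y)$-set $A$.*

*(C3) $|\mu(A')|\,\gamma_{xy}(A)+|\mu(A)|\,\gamma_{xy}(A')<0$ for all $(x,y)$-sets $A\subset A'$ with $\mu(A)\mu(A')<0$.*

*(C4) $\gamma_{xy}(A\cup\{x\})<\mu(B)$ whenever $A,\{x\},B$ partition $X$, both $A$ and $B$ are heavy, and $y\in B$.*

**Proof**
Fix a tree. We define the *score* $\Phi(x,y)$ as a sum over internal edges. The edge $e$, with $x$ on side $A$, contributes $w_e\mu(A)$ if $y\in A$ and $w_e\gamma_{xy}(A)$ otherwise. By (4), the rule selects the pairs of largest score.

The *height* $\rho(v)$ of an internal vertex is the sum over internal edges $e$ of $w_e\mu(A)$, where $A$ is the side of $e$ on which $v$ lies. Neighbors at $v$ have score $\rho(v)$. Crossing an internal edge $e$ into side $A$ changes the height by $2w_e\mu(A)$. Let $\rho^*$ be the largest height of a vertex adjacent to at least two leaves. Consistency means that, in every tree, all non-neighbors have score less than $\rho^*$.

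*Necessity.* Trees with one internal edge give (C2). Next consider a tree with two internal edges, of weights $a$ and $b$, that cut off disjoint sets $A$ and $B$. In order from $A$ to $B$, the three heights are

$$a\mu(A)-b\mu(B),\qquad-a\mu(A)-b\mu(B),\qquad-a\mu(A)+b\mu(B).\tag{6}$$

Suppose that $A,B$ are heavy and that some pair lies outside $A\cup B$. This pair outscores all pairs in $A$ and all pairs in $B$. It still does so after we refine the tree, by very short edges, to a caterpillar with one cherry in $A$ and one in $B$. This contradicts consistency. Since complementary sets cannot both be heavy, (C1) follows.

By (C1), if the middle vertex carries two or more leaves, then its height is at most that of one of the ends. So $\rho^*=|a\mu(A)-b\mu(B)|$ in each of these trees. Taking $B=X\setminus A'$, $a=|\mu(A')|$ and $b=|\mu(A)|$ gives (C3). In the setting of (C4), take $b=1$ and $a$ large. Then $\Phi(x,y)=-a\mu(A)+\gamma_{xy}(A\cup\{x\})$ and $\rho^*=-a\mu(A)+\mu(B)$, which gives (C4).

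*Sufficiency.* Call a vertex *exceptional* if it has degree three and its branches are one leaf and two heavy sets. We first show that $\rho(v)\le\rho^*$ for all internal vertices $v$, apart from at most one exceptional vertex.

Suppose there is an exceptional vertex $v^*$, with heavy branches $A$ and $B$. By (C1), no proper subset of $A$ or of $B$ is heavy. From any other internal vertex, walk away from $v^*$ along internal edges for as long as possible. The height never decreases, and the walk ends at a vertex with at least two leaves.

Suppose instead that there is no exceptional vertex. Let $U$ be a connected component of the set of highest internal vertices. Every internal edge leaving $U$ leads into a heavy side. If no vertex of $U$ carries two leaves, there are at least two such edges. By (C1), exactly one other edge then leaves $U$, and it leads to a leaf. As only three edges leave $U$, it is a single vertex, and this vertex is exceptional. This contradiction shows that $\rho^*$ is the largest height.

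Now let $x,y$ be non-neighbors, adjacent to $v_x$ and $v_y$. Let the internal edges between them have weights $w_i$ and $x$-sides $A_1\subset\dots\subset A_k$. Write $\mu_i=\mu(A_i)$ and $\gamma_i=\gamma_{xy}(A_i)$. The other edges contribute a common amount $K$ to

$$\Phi(x,y)=K+\sum w_i\gamma_i,\qquad\rho(v_x)=K+\sum w_i\mu_i,\qquad\rho(v_y)=K-\sum w_i\mu_i.$$

If both heights are at most $\rho^*$, it suffices to prove $\sum w_i\gamma_i<|\sum w_i\mu_i|$. While two indices with $\mu_i\mu_j<0$ both have positive weight, decrease $w_i$ and $w_j$ in the ratio $|\mu_j|:|\mu_i|$ until one vanishes. This preserves the right side and, by (C3), strictly increases the left side. When the process stops, (C2) bounds the left side by the right side, strictly if any weight remains. In either case the original inequality is strict.

Otherwise we may assume that $v_x$ is exceptional, with heavy branches $A$ and $B\ni y$, and that $\rho(v_y)\le\rho^*$. By (C4), $\gamma_1<-\mu_1$. For $i\ge2$, the set $X\setminus A_i$ is a proper subset of $B$, so $\mu_i\le0$ and (C2) gives $\gamma_i<-\mu_i$. Hence $\Phi(x,y)<\rho(v_y)\le\rho^*$. □

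If all $p_x\ge0$, there are no disjoint heavy sets. Conditions (C1)–(C4) then hold whenever all the $\gamma_{xy}(A)$ are negative. This covers every weighting close to the uniform one. It also covers every $p$ with $0\le p_x<\frac12$ if we take

$$c^{xy}_z=\frac{p_x-p_y}{n-2},\tag{7}$$

because $\gamma_{xy}(A)$ then lies between $2p_x-1$ and $2p_y-1$.

## 3 Uniqueness of the selection rule

A permutation $\sigma$ of $X$ acts on $V$ by $(\sigma\delta)(\sigma P)=\delta(P)$. We consider the following conditions on a selection rule.

(R1) $R$ is *consistent*.

(R2) $R$ is *permutation equivariant*: $R(\sigma\delta)=\sigma R(\delta)$ for all $\sigma$ and $\delta$. If this holds for all $\sigma$ in a group $G$, we call $R$ *$G$-equivariant*.

(R3) $R$ is *reinforcing*: if $R(\delta)\cap R(\delta')\neq\emptyset$ and $0<\lambda<1$, then

$$R(\lambda\delta+(1-\lambda)\delta')=R(\delta)\cap R(\delta').$$

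(R4) $R$ is *closed*: every cell is a closed set. Equivalently, $R(\delta')\subseteq R(\delta)$ for all $\delta'$ sufficiently near $\delta$.

(R5) $R$ has *no outgroup*: if a tree has a single internal edge, and one of its sides $A$ has five taxa, then every pair in $A$ is selected.

Minimizing any linear criterion gives a rule satisfying (R3), and minimizing any continuous criterion gives one satisfying (R4). By (4) and Theorem 1, NJ satisfies (R5) when $n\ge10$.

Our main results are the following.

**Theorem 2** *Let $n\ge4$ and let $R$ satisfy (R1), (R2) and (R3). Then $R(\delta)\subseteq R^{NJ}(\delta)$ for all $\delta$. If also $n\ge5$ and (R4) holds, then $R=R^{NJ}$. The same is true for rules defined only on a convex, permutation invariant set containing the additive distances, such as the set of metrics.*

**Theorem 3** *Let $n\ge10$. A rule $R$ on $V$ satisfies (R1), (R3), (R4) and (R5) if and only if $R=R^{p,c}$ for a weighting that satisfies (C1)–(C4) and has $p(A)\le\frac12$ whenever $|A|=5$. The weighting is determined by $R$.*

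**Theorem 4** *Let $n\ge26$ and let $G$ be a group of permutations of $X$. Consider the $G$-equivariant rules on $V$ that satisfy (R1), (R3) and (R4).*

*(i) They all agree with $R^{NJ}$ on additive distances if and only if $G$ is transitive.*

*(ii) $R^{NJ}$ is the only such rule if and only if, for all distinct $x,y,z$, some element of $G$ exchanges $x$ and $y$ and fixes $z$.*

The groups in (ii) are the *generously 2-transitive* groups of Neumann (1975). They can be far smaller than the symmetric group. For example, $PGL_2(q)$ acting on $n=q+1$ points has only $n(n-1)(n-2)$ elements.

### 3.1 Equivariant rules

We prove Theorem 2. Following the method of Young (1975), we separate cells by hyperplanes and then symmetrize. Consistency will fix the remaining coefficients. In the next two claims, $i\in\{0,1\}$ if $n\ge5$, and $i=1$ if $n=4$.

**Claim 1** *There is $(\alpha_i,\beta_i)\ne(0,0)$ such that, whenever $P\in R(\delta)$ and $|P\cap P'|=i$,*

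$$\alpha_iQ_\delta(P)+\beta_i\delta(P)\le\alpha_iQ_\delta(P')+\beta_i\delta(P').\tag{8}$$

The domain has nonempty interior, since it is convex and its closure contains $0$ and all the $s_A$. By (R3) the cells are convex. They cover the domain, so one of them has nonempty interior, and by (R2) they all do.

Fix $P,P'$ with $|P\cap P'|=i$. Suppose that an interior point $\delta$ of $C_P$ lies in $C_{P'}$. Given $\delta'\in C_P$, we can write $\delta$ as a proper weighted average of $\delta'$ and another point of $C_P$. So $P'\in R(\delta')$ by (R3). Thus $C_P\subseteq C_{P'}$, and by (R2), $C_P\subseteq C_W$ for every pair $W$ with $|P\cap W|=i$. By (R2) again, $P$ is selected on some binary tree. That tree now has two overlapping cherries, which is impossible.

Hence there is an affine function $g$ that is nonnegative on $C_P$, positive on its interior, and nonpositive on $C_{P'}$. Let $H$ be the group of permutations preserving $\{P,P'\}$. Put $\chi(\sigma)=-1$ if $\sigma\in H$ exchanges $P$ and $P'$, and $\chi(\sigma)=1$ otherwise. The function

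$$\bar g(\delta)=\sum_{\sigma\in H}\chi(\sigma)g(\sigma\delta)$$

is linear, nonnegative on $C_P$, and positive on its interior. It satisfies $\bar g(\sigma\delta)=\chi(\sigma)\bar g(\delta)$.

In a linear functional with this symmetry, the coefficient of $\delta(W)$ vanishes if $W$ is preserved by some $\sigma$ with $\chi(\sigma)=-1$. Only two orbits of pairs remain. One is $\{P,P'\}$, and the other consists of the pairs joining $P\,\triangle\,P'$ to $X\setminus(P\cup P')$. Such functionals therefore form a space of dimension at most two. This space contains $\delta(P')-\delta(P)$ and $Q_\delta(P')-Q_\delta(P)$, which are independent because $P\cup P'\ne X$. This gives (8) for our $P,P'$, and (R2) gives it for all others. ∘

**Claim 2** *We have $\beta_i=0$ and $\alpha_i>0$.*

Suppose that $\beta_i\neq0$. Number the taxa and choose positive $l_1,\dots,l_n$ with $\beta_il_1<\dots<\beta_il_n$. At the star $\ell=\sum l_xs_x$, all pairs have the same value of $Q$, and $\ell(x,y)=l_x+l_y$.

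If $i=1$, then at $\ell$ every pair $P\ne\{1,2\}$ violates (8) for some $P'$. If $i=0$, then $\{2,4\}$ violates (8) against $\{1,3\}$, and $\{3,5\}$ violates it against $\{1,2\}$. In either case there is a caterpillar in which both cherries violate (8) at $\ell$. Give it pendant weights $l_x$ and very short internal edges. The violations persist, so neither cherry is selected, contrary to (R1). Hence $\beta_i=0$ and $\alpha_i\ne0$.

Now take an additive distance $d\equiv s_{xy}$. Up to a common constant, $(n-2)Q_d$ equals $-2(n-2)$ on $xy$, $-4$ on pairs disjoint from $xy$, and $-2$ on all other pairs. By (R1), a selected pair $P$ is of one of the first two kinds. In both cases there is $P'$ with $|P\cap P'|=i$ and $Q_d(P')>Q_d(P)$. So (8) gives $\alpha_i>0$. ∘

When $n=4$, disjoint pairs always have equal values of $Q$. The two claims therefore give $R\subseteq R^{NJ}$ for all $n\ge4$.

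Finally, let $n\ge5$ and $P\in R^{NJ}(\delta)$, and take an additive distance $d\equiv s_P$. For $0<\varepsilon<1$, the pair $P$ is the unique minimizer of $Q$ at $(1-\varepsilon)\delta+\varepsilon d$, so it is selected there. Under (R4) it follows that $P\in R(\delta)$. □

**Corollary 1** (Bryant, 2005) *A linear, permutation equivariant, consistent criterion $\hat Q$ orders pairs in the same way as $Q$.*

Indeed, for $|P\cap P'|=1$ the functional $\hat Q(P')-\hat Q(P)$ is nonzero by consistency and can serve as $\bar g$. By Claim 2 it equals $\alpha_1(Q(P')-Q(P))$ with $\alpha_1>0$. Hence $\hat Q-\alpha_1Q$ does not depend on the pair.

### 3.2 Rules without symmetry

We prove Theorem 3. A rule $R^{p,c}$ always satisfies (R3) and (R4), and Theorem 1 decides when it satisfies (R1). Given (R1), formula (4) shows that (R5) is equivalent to $p(A)\le\frac12$ for all $A$ of size five. So it remains to show that a rule $R$ satisfying the four conditions equals $R^{p,c}$ for exactly one weighting.

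The difficulty is that a subdivision of $V$ into convex cones need not come from any linear criterion. We use trees to show that every two cells share a wall. We then show that the equations of the walls can be scaled to be differences of linear functionals. Scaling arguments of this general kind appear in Aurenhammer (1987) and Gilboa and Schmeidler (2003), under nondegeneracy hypotheses. Here the required nondegeneracy has to be derived.

**Claim 3** *If $R(\delta)\cap R(\delta')\ne\emptyset$, then $R(\delta+\delta')=R(\delta)\cap R(\delta')$. Also $R(\lambda\delta+\ell)=R(\delta)$ for all $\lambda>0$ and $\ell\in L$.*

By (R5) and (R4), all pairs are selected at every star, including $0$. Applying (R3) with $\delta'=0$ shows that $R$ is invariant under positive scaling, and the first statement follows. Adding a star therefore does not change $R$. Every element of $L$ is a difference of two stars. ∘

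We use Claim 3 freely from now on.

**Claim 4** *If $2\le|A|\le4$, then $R(s_A)=\binom A2$.*

From (2) we obtain

$$\sum_{z\notin A}s_{A\cup\{z\}}\equiv(n-|A|-2)\,s_A.$$

By (R5) and downward induction on $|A|$, each term on the left selects all pairs in $A$. Hence $R(s_A)=\bigcap_{z\notin A}R(s_{A\cup\{z\}})\supseteq\binom A2$. Any pair not contained in $A$ has exactly one element in some $A\cup\{z\}$, and (R1) excludes it. ∘

**Claim 5** *For any distinct pairs $P,P'$ there is $a\in V$ with $R(a)=\{P,P'\}$.*

The cells are closed, so it suffices to find a path from $C_P$ to $C_{P'}$ along which no other pair is selected.

If $P,P'$ are disjoint, let $d$ be the distance of a caterpillar with these cherries. Use the segment from $s_P+\varepsilon d$ to $s_{P'}+\varepsilon d$. It consists of additive distances on the same caterpillar. For small $\varepsilon$, its ends select $P$ and $P'$ by Claim 4 and (R4).

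Otherwise let $A=P\cup P'$, and let $P''$ be the third pair in $A$. Use the two segments from $s_A+\varepsilon s_P$ through $s_A-\varepsilon s_{P''}$ to $s_A+\varepsilon s_{P'}$. For small $\varepsilon$, only pairs in $A$ are selected along this path. Its ends select only $P$ and only $P'$, respectively. Up to exchanging $P$ and $P'$, every other point has the form $\delta=s_A+ts_P-t's_{P''}$ with $t\ge0$ and $t'>0$. If $P''\in R(\delta)$, then

$$R(s_A+ts_P)=R(\delta)\cap R(s_{P''})=\{P''\}.$$

This is false, since the left side contains $P$. ∘

**Claim 6** *For distinct $P,P'$ there is a nonzero linear functional $g_{PP'}=-g_{P'P}$ that is nonnegative on $C_P$ and nonpositive on $C_{P'}$. It is unique up to a positive factor. Moreover:*

*(a) $g_{PP'}$ vanishes on $L$, and $g_{PP'}(s_P)>0$;*

*(b) $C_P=\{\delta: g_{PW}(\delta)\ge0\text{ for all }W\ne P\}$;*

*(c) if $\delta\in C_P$, then $\delta\in C_{P'}$ if and only if $g_{PP'}(\delta)=0$;*

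*(d) $g_{PP'}(s_Z)=0$ for every pair $Z$ disjoint from $P\cup P'$.*

The cell $C_P$ is a convex cone, and $s_P$ is an interior point by Claim 4 and (R4). Every interior point is the sum of a positive multiple of $s_P$ and a point of $C_P$, so it selects only $P$. Thus $C_P$ and $C_{P'}$ can be separated by a linear functional $g_{PP'}$. Both cells contain $L$, and (a) follows.

For (b), suppose all $g_{PW}(\delta)\ge0$. These inequalities are strict at $\delta+\varepsilon s_P$, so only $P$ can be selected there. Now let $\varepsilon\to0$.

Take $a$ from Claim 5. Near $a$, points with $g_{PP'}>0$ select only $P$, and points with $g_{PP'}<0$ select only $P'$. By (R4), points near $a$ with $g_{PP'}=0$ select both. Any separating functional vanishes on these points, which proves uniqueness. If $\delta\in C_P$ and $g_{PP'}(\delta)=0$, then $a-\varepsilon\delta$ is such a point. So $R(a)=R(a-\varepsilon\delta)\cap R(\delta)$, and $P'\in R(\delta)$. The other direction of (c) is immediate.

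For (d), let $A=P\cup P'$ and $Z=uv$. If $|A|=3$, then by (2)

$$s_Z\equiv s_{A\cup\{u,v\}}-s_{A\cup\{u\}}-s_{A\cup\{v\}}+s_A.$$

All four maps on the right select both $P$ and $P'$, so $g_{PP'}(s_Z)=0$.

If $|A|=4$, consider $\delta=s_A+\varepsilon s_Z$ with $\varepsilon>0$ small, so that $R(\delta)\subseteq\binom A2$. By the previous case, $g_{WW'}(\delta)=0$ for all overlapping pairs $W,W'$ in $A$. By (c), selection spreads from one pair in $A$ to all of them. So $g_{PP'}$ vanishes at both $\delta$ and $s_A$, and hence at $s_Z$. ∘

For disjoint pairs $P,Z$, let $f_{PZ}$ be the positive multiple of $g_{PZ}$ with $f_{PZ}(s_Z)=-1$.

**Claim 7** *If $P\ne P'$ and $Z$ is disjoint from both, then $f_{PZ}-f_{P'Z}$ is a positive multiple of $g_{PP'}$.*

We first find a point that selects exactly $P$, $P'$ and $Z$. Let $A=P\cup P'$. By Claims 4 and 6(c), $f_{PZ}(s_A)>0$. Put $b=s_A+f_{PZ}(s_A)s_Z$, so that $g_{PZ}(b)=0$.

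By (R1), a pair selected at $b$ lies in $A$, equals $Z$, or is disjoint from $A\cup Z$. For $W$ of the last kind, $g_{PW}(b)=g_{PW}(s_A)>0$ by (d) and (c), so $W$ is not selected. For $W\ne P$ of the first two kinds, $g_{PW}(b)=0$. By (c), first $P$ and then all these pairs are selected. Thus $R(b)=\binom A2\cup\{Z\}$.

Take $a$ with $R(a)=\{P,P'\}$, and put

$$b'=b+\varepsilon\big(a+f_{PZ}(a)s_Z\big)$$

for small $\varepsilon>0$. Then $g_{PZ}(b')=g_{PP'}(b')=0$. Every other $g_{PW}(b')$ is positive: for $W\subseteq A$ it equals $\varepsilon g_{PW}(a)$, and otherwise it is close to $g_{PW}(b)>0$.

Now consider points near $b'$ in the hyperplane $E=\ker g_{PZ}$. By (b) and (c), those with $g_{PP'}\ge0$ lie in $C_P\cap C_Z$, and they lie in $C_{P'}$ exactly when $g_{PP'}=0$. Apply (c) to $C_Z$. At these points $-f_{P'Z}$ is zero where $g_{PP'}=0$, and positive where $g_{PP'}>0$. So $f_{PZ}-f_{P'Z}$ is a positive multiple of $g_{PP'}$ on $E$. Both functionals vanish at $s_Z$, and $V=E\oplus\mathbb Rs_Z$. ∘

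The next claim is purely combinatorial. It uses the fact that, on five or more points, any two pairs are linked by a chain of pairs in which consecutive members are disjoint.

**Claim 8** *Let $\phi(P,P')$ be defined for disjoint pairs, with values in an abelian group. Suppose that $\phi(P,P')=\phi(P,Z)-\phi(P',Z)$ whenever $P,P',Z$ are mutually disjoint. Then $\phi(P,P')=F(P)-F(P')$ for some function $F$.*

For arbitrary pairs $P,P'$, choose $Z$ disjoint from both and put $\psi(P,P')=\phi(P,Z)-\phi(P',Z)$. Replacing $Z$ by a pair $Z'$ disjoint from all three subtracts $\phi(Z',Z)$ from both terms. At least five taxa lie outside $P\cup P'$, so $\psi$ does not depend on $Z$. By hypothesis it extends $\phi$. Fix $P_0$. Computing with one $Z$ disjoint from $P,P',P_0$ gives $\psi(P,P')=\psi(P,P_0)-\psi(P',P_0)$. ∘

**Claim 9** *The rule $R$ selects the minimizers of a linear criterion $\hat Q$.*

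For disjoint $P,Z$ put

$$\kappa(P,Z)=f_{PZ}(s_P)=-\frac{g_{PZ}(s_P)}{g_{PZ}(s_Z)}>0.$$

Let $P,P',Z$ be mutually disjoint. By (d), the functional $f_{PZ}-f_{P'Z}$ has value $\kappa(P,Z)$ at $s_P$ and value $-\kappa(P',Z)$ at $s_{P'}$. Claim 7 gives $\kappa(P,P')=\kappa(P,Z)/\kappa(P',Z)$. By Claim 8, applied to $\log\kappa$, there are positive numbers $m(P)$ with $\kappa(P,Z)=m(P)/m(Z)$.

Put $h_{PZ}=m(Z)f_{PZ}$. This is the multiple of $g_{PZ}$ with value $m(P)$ at $s_P$. For mutually disjoint $P,P',Z$, the functional $h_{PZ}-h_{P'Z}$ is a multiple of $g_{PP'}$ with value $m(P)$ at $s_P$, so it equals $h_{PP'}$. By Claim 8 again, there are linear functionals $\hat Q(P)$ with $h_{PZ}=\hat Q(Z)-\hat Q(P)$.

For any distinct $P,P'$, choose $Z$ disjoint from both. By Claim 7, $\hat Q(P')-\hat Q(P)=h_{PZ}-h_{P'Z}$ is a positive multiple of $g_{PP'}$. Now apply (b). ∘

We can now identify $\hat Q$. By (a), (d) and (2), the coefficient of $\delta(Z)$ in $\hat Q_\delta(P)$ is the same for all $P$ disjoint from $Z$. After subtracting one linear functional from every $\hat Q(P)$, we may assume that these coefficients are zero.

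By (a), $\hat Q_{s_z}(P)$ does not depend on $P$. Call it $-2p_z$. For $z\ne x,y$, the coefficients of $\delta(x,z)$ and $\delta(y,z)$ in $\hat Q_\delta(x,y)$ sum to $-2p_z$. Write them as $-(p_z+c^{xy}_z)$ and $-(p_z-c^{xy}_z)$, so that $c^{yx}_z=-c^{xy}_z$. If $k$ is the coefficient of $\delta(x,y)$, evaluation at $s_x$ and $s_y$ gives

$$k-\sum_{z\ne x,y}(p_z+c^{xy}_z)=-2p_x,\qquad k-\sum_{z\ne x,y}(p_z-c^{xy}_z)=-2p_y.$$

Hence $\sum_zc^{xy}_z=p_x-p_y$ and $k=p(X)-2p_x-2p_y$.

For disjoint $P,Z$ we have $0<\hat Q_{s_P}(Z)-\hat Q_{s_P}(P)=2p(X)-4p(P)$. Averaging over $P$ gives $(2-8/n)\,p(X)>0$. So we may rescale to $p(X)=1$, and then $\hat Q=Q^{p,c}$.

Finally, suppose also that $R=R^{p',c'}$, and put $\mu'(A)=1-2p'(A)$. For disjoint $P,Z$, the uniqueness in Claim 6 gives $\lambda>0$ with

$$Q^{p',c'}(Z)-Q^{p',c'}(P)=\lambda\big(Q^{p,c}(Z)-Q^{p,c}(P)\big).$$

Evaluating at $s_P$ and $s_Z$ shows that $\lambda=\mu'(P)/\mu(P)=\mu'(Z)/\mu(Z)$. Following chains of disjoint pairs, we see that $\lambda$ is constant and that $Q^{p',c'}(P)-\lambda Q^{p,c}(P)$ is the same functional for all $P$. For each $P$, this functional involves no pair disjoint from $P$, so it is zero. Evaluation at the $s_z$ gives $p'=\lambda p$. Thus $\lambda=1$ and $(p',c')=(p,c)$. □

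**Corollary 2** *For $n\ge11$, the rules satisfying (R1), (R3), (R4) and (R5) correspond bijectively to a subset of an affine space of dimension $n-1+(n-3)\binom n2$, and NJ is an interior point of this subset.*

This is the dimension of the space of weightings. Every weighting near the uniform one satisfies the conditions of Theorem 3.

### 3.3 Rules with partial symmetry

We prove Theorem 4. The main point is that transitivity rules out an outgroup.

**Claim 10** *Let $n\ge26$ and let $G$ be transitive. A $G$-equivariant rule satisfying (R1), (R3) and (R4) also satisfies (R5).*

We use the following observation.

(∗) Let $A,A'$ be disjoint sets containing pairs $P,P'$ respectively. At any nonnegative combination of $s_A$, $s_{A'}$ and the $s_x$, one of $P,P'$ is selected.

Indeed, such a combination is a limit of distances of caterpillars with cherries $P$ and $P'$.

For a star $\ell$, let $N(\ell)$ be the set of pairs not selected at $\ell$. By (∗), any two of them meet. So they share a taxon or form a triangle. In particular $|N(\ell)|\le n-1$, and $N(\ell)$ is empty if it is $G$-invariant. Thus $N(0)=N(\sum_xs_x)=\emptyset$.

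As in Claim 3, $N(0)=\emptyset$ implies that (R3) extends to positive combinations. Since $2(n-1)<\binom n2$, any two stars have a selected pair in common. Hence $N(\ell+\ell')=N(\ell)\cup N(\ell')$. It follows that every $N(s_x)$ is empty, and then that every $N(\ell)$ is empty. So all of Claim 3 holds.

If (R5) fails, there are a set $A$ of five taxa and a pair $P\subseteq A$ with $P\notin R(s_A)$. By (∗) with $A'=X\setminus A$, all pairs disjoint from $A$ are selected at $s_A$. The average of $|A\cap\sigma A|$ over $\sigma\in G$ is $25/n<1$, so some $\sigma A$ is disjoint from $A$. Pairs disjoint from $A\cup\sigma A$ are selected at both $s_A$ and $s_{\sigma A}$. Therefore

$$R(s_A+s_{\sigma A})=R(s_A)\cap R(s_{\sigma A}).$$

This set contains neither $P$ nor $\sigma P$, contradicting (∗). ∘

Suppose that $G$ is transitive. By Claim 10 and Theorem 3, each rule under consideration is some $R^{p,c}$. The weighting is unique, so it is $G$-invariant:

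$$p_{\sigma x}=p_x,\qquad c^{\sigma x\,\sigma y}_{\sigma z}=c^{xy}_z\qquad(\sigma\in G).$$

Thus $p$ is uniform. By (R1) and (5), the rule agrees with NJ on additive distances. If $G$ satisfies the condition in (ii), then it is transitive, and $c^{xy}_z=c^{yx}_z=-c^{xy}_z$ for all distinct $x,y,z$. So $c=0$ and $R=R^{NJ}$.

For the converses, note that every $G$-invariant weighting near the uniform one gives a $G$-equivariant rule satisfying (R1), (R3), (R4) and (R5).

If $G$ is not transitive, choose an invariant, nonconstant $p$ close to uniform, and define $c$ by (7). There are disjoint pairs $P,P'$ with $p(P)\ne p(P')$. On an additive distance $d\equiv s_P+s_{P'}$, the heights (6) show that NJ selects both pairs and $R^{p,c}$ does not. This completes (i), and also (ii) for intransitive groups.

Now let $G$ be transitive, and suppose that no element exchanges $x,y$ and fixes $z$. Let $O$ be the orbit of the triple $(x,y,z)$, and put

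$$t^{uv}_w=1_O(u,v,w)-1_O(v,u,w),\qquad c^{uv}_w=\varepsilon\Big(t^{uv}_w-\frac1{n-2}\sum_{w'\ne u,v}t^{uv}_{w'}\Big).$$

With $p$ uniform and $\varepsilon>0$ small, this is an invariant weighting near the uniform one. By the uniqueness in Theorem 3, it suffices to show that $c\ne0$.

We have $t^{xy}_z=1$. If $c=0$, then $t^{xy}_w=1$ for all $w\ne x,y$. So the subgroup $G_{xy}$ fixing both $x$ and $y$ is transitive on the other taxa, and no element of $G$ exchanges $x$ and $y$.

Consider the digraph whose arcs are the images of $(x,y)$ under $G$. All its vertices have the same out-degree, and $(y,x)$ is not an arc. By the transitivity of $G_{xy}$, the out-degree is $1$ or $n-1$. It cannot be $n-1$, as $(y,x)$ is missing. So $y$ has a unique out-neighbor. This vertex is fixed by $G_{xy}$ and must therefore be $x$, a contradiction. □

## 4 Discussion

By Theorem 2, an agglomerative method that uses the NJ reduction step and a rule satisfying (R1)–(R3) returns a tree that NJ returns for some way of breaking ties. So if a consistent, equivariant criterion ever selects a pair that does not minimize $Q$, it must violate reinforcement, whatever its functional form.

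None of the three conditions can be omitted. The first two examples below are those used by Bryant (2005).

Minimizing $\delta(x,y)$, as in UPGMA, satisfies (R2)–(R4) but not (R1).

Minimizing $\delta(x,y)-\delta(v_0,x)-\delta(v_0,y)$ for a fixed outgroup $v_0$ (Farris et al., 1970) satisfies (R1), (R3) and (R4), but neither (R2) nor (R5). This rule does not select all pairs at every star, so it is not of the form $R^{p,c}$. Hence (R5) cannot be dropped from Theorem 3.

Minimizing

$$\sum_{u,v\ne x,y}\big(\delta(x,u)+\delta(y,v)-\delta(x,v)-\delta(y,u)\big)^2$$

satisfies (R1), (R2) and (R4). On an additive distance it selects every pair of neighbors, so for $n\ge5$ it selects pairs that NJ does not.

Closedness is needed for the equality in Theorem 2. Breaking the ties of $Q$ in favor of the smallest $\delta(x,y)$ preserves (R1)–(R3).

Theorem 3 also bears on methods that use information beyond the distances, such as cluster sizes or known variances. Once that information is fixed, the method is a selection rule with no presumed symmetry. Under the hypotheses of the theorem, the information can enter in just two ways. The weights $p$ decide which neighbors are preferred on tree-like data. The coefficients $c$, within the range allowed by Theorem 1, affect the selection only when the data are not tree-like.

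We have not classified the rules that violate (R5), and we do not claim that the bounds on $n$ in Theorems 3 and 4 are best possible. It would also be useful to know which weighting is most accurate under a given model of error.
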